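\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\newcommand{\fn}{\mathfrak n}
\newcommand{\lin}{\mathrm{lin}}
\DeclareMathOperator{\sign}{sign}

\title{The limits of signature hedging under transaction costs\\ in the Bachelier model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep kernel hedging with signature inputs sets the position equal to a nonlinear function of the time-augmented signature, truncated at some order $M$. We bound what any such function can achieve under proportional transaction costs. The setting is a Bachelier model with $d$ observed Brownian factors and a convex European payoff with initial gamma $\Gamma_0>0$. The loss is the mean squared hedging error plus the expected costs. The results depend on one explicit number $q$, a normalized homogeneous dimension, which grows like $(d+1)^M$. For fixed $M$ and any fixed positive cost rate, the optimal loss is at least $\Gamma_0^2/(2q)$ in the limit of frequent trading, although it tends to zero without costs. If instead the Leland number $\kappa$ is held fixed as trading becomes frequent, the optimal limiting loss is
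\[
\Gamma_0\kappa-\big(q/4+o(1)\big)\,\kappa^2\log(1/\kappa)\qquad\text{as }\kappa\downarrow0.
\]
When the delta may only be corrected by linear functionals of the signature, the same formula holds with $M^2$ in place of $q$. The proofs rest on a formula for the information that a signature carries about the latest step of the path.
\end{abstract}
\textsc{Keywords:} Hedging, Transaction costs, Path-signatures, Deep kernel learning, Fisher information, Lower bounds.

\section{Introduction}

A hedger who pays for every trade must keep the position close to the delta while moving it as little as possible. For small proportional costs $\eps$, this can be done at a loss of order $\eps^{2/3}$, either by rebalancing less often \citep{leland} or by keeping the position in a band \citep{ww,crt}. Both rules need memory: one recalls the price at the last rebalancing, the other the current inventory. Accordingly, \citet{buehler} give the previous position to their networks as an input.

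The deep kernel hedging framework of \citet{dhm} has no such feedback. The position is $\phi(X_{t_k})$, where $X_{t_k}$ is a vector of market features and $\phi$ lies in a reproducing kernel Hilbert space (RKHS) with a learned kernel. This form makes the gains linear in $\phi$, which underlies their representer theorem and the convexity of their inner problem. Memory is supplied by the features, which in their real-data experiments are the time-augmented signature of order three. Their analysis is frictionless, and they name transaction costs and their effect on convexity as a direction for future work. Since turnover is convex in $\phi$, adding expected costs to the objective preserves convexity. The open point is whether a truncated signature remembers the right things to make this extension effective.

Signatures have been used for hedging through linear functionals \citep{lnp,gwz} and through neural networks \citep{ag}. Under market impact, \citet{ahm} express the optimal trading speed through a signature that includes the inventory, and find low orders accurate numerically. Their strategies fall outside the class studied here. On the side of limitations, \citet{horvath} obtain the optimal polynomial rate in the truncation order for linear approximation of smooth functionals of diffusions. Worst-case lower bounds for recovering a deterministic path from its truncated signature appear in \citet{vecmeas}. We know of no earlier lower bound for hedging under costs that covers every nonlinear function of the signature.

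We prove such a bound and show that its constant is sharp for small Leland numbers. The idea is that a hedge can lower its turnover only by leaning against the latest price move, so its features must reveal that move. How much they reveal can be computed, because the signature is a random walk on a group with dilations. The computation uses two known ideas. The first is that the entropy increments of a random walk are mutual informations and decrease \citep{kv}. The second is that the Fisher information of the heat kernel of a Carnot group is given by its homogeneous dimension \citep{bb}; see also \citet{as} for entropy dissipation on these groups. We adapt both to time-augmented and discretely sampled signatures and turn them into a turnover inequality.

All results concern the Bachelier model with Brownian factors and a convex, non-affine payoff whose derivative grows at most linearly. In this setting we:
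\begin{itemize}
\item prove an explicit lower bound on the loss of every measurable function of the order-$M$ signature as the number of dates grows, whatever the kernel, architecture or training set (Theorem~\ref{thm:lower});
\item construct hedges that match it to second order in the Leland number, and show that the second-order coefficient is exponential in $M$ for nonlinear functions but equals $M^2/4$ for linear corrections of the delta (Theorem~\ref{thm:sharp});
\item show that the bound is attained at every finite Leland number for a quadratic payoff, when $d=1$ and $M\le2$ or when corrections are linear (Proposition~\ref{prop:quadratic});
\item deduce a lower bound for CVaR hedging of the at-the-money call (Corollary~\ref{cor:cvar}).
\end{itemize}

Section~\ref{sec:sig} computes the information carried by signature features. Section~\ref{sec:hedge} treats the hedging problem, and Section~\ref{sec:ex} evaluates the constants. The longer proofs are in the Appendix.

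\section{Signature features}\label{sec:sig}

Fix $d,M\ge1$ and a standard Brownian motion $W=(W^1,\dots,W^d)$ with filtration $(\mathcal F_t)$. For $n\ge1$, set $h=1/n$, $t_k=kh$ and $Z_k=(W_{t_k}-W_{t_{k-1}})/\sqrt h$. The feature vector $X_k$ is the signature of order $M$ of $(t,W_t)$ over $[0,t_k]$, in one of two versions:
\begin{itemize}
\item[(C)] the Stratonovich signature $\mathbb W_{t_k}$ of the continuous path;
\item[(L)] the signature of the piecewise linear path through the points $(t_j,W_{t_j})$, $j\le k$.
\end{itemize}
Version (L) is the one computed from sampled data. Statements hold for both versions unless one is named. Base-point augmentation from a deterministic initial state, or an invertible linear mixing of the factors, acts on $X_k$ by an invertible linear map and changes none of our results.

\subsection{The homogeneous dimension}

We work in the tensor algebra over the letters $e_0$ (time) and $e_1,\dots,e_d$, truncated at level $M$, and write its product by juxtaposition. The logarithm of a signature lies in the Lie algebra generated by the letters. Let $\fn$ be the ideal of Lie elements with no $e_0$ component, equipped with Lebesgue measure. The dilation $\delta_r$ is the automorphism that multiplies $e_0$ by $r^2$ and every other letter by $r$. Define $Q$ and $q$ by
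\[
\det(\delta_r|_{\fn})=r^Q,\qquad q=Q/d .
\]
By Witt's formula \citep{reut}, the Lie elements of level $m$ have dimension $N_m/m$, where $N_m=\sum_{j\mid m}\mu(j)(d+1)^{m/j}\le(d+1)^m$ and $\mu$ is the M\"obius function. By symmetry, each letter occurs $N_m/(d+1)$ times in total in a multihomogeneous basis of that level. Hence
\begin{equation}\label{eq:q}
q=\frac1d\Big(\frac{d+2}{d+1}\sum_{m=1}^MN_m-2\Big)\le\frac{d+2}{d^2}(d+1)^M,
\end{equation}
and the ratio of the two sides tends to one as $M\to\infty$.

We remove the deterministic time coordinate and rescale, setting
\[
F_k=\delta_{1/\sqrt{t_k}}\log\big(e^{-t_ke_0}X_k\big)\in\fn\quad(k\ge1),\qquad F=\log\big(e^{-e_0}\mathbb W_1\big).
\]
Then $F_k$ and $X_k$ generate the same $\sigma$-field. The $e_1$-coordinate of $F_k$ is $F_k^1=W^1_{t_k}/\sqrt{t_k}$.

Let $\mathbf g_j$ be the image under $\delta_{1/\sqrt h}$ of the signature of the $j$-th step. The $\mathbf g_j$ are i.i.d., their law does not depend on $n$, and $\log\mathbf g_j=e_0+\sum_iZ_j^ie_i+\text{brackets}$. By Chen's identity,
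\begin{equation}\label{eq:walk}
A_k:=\delta_{\sqrt k}F_k=\log\big(e^{-ke_0}\mathbf g_1\cdots\mathbf g_k\big)=\log\big(e^{-e_0}e^{A_{k-1}}\mathbf g_k\big).
\end{equation}
In particular, the law of $(F_{k-1},F_k,\mathbf g_k)$ does not depend on $n\ge k$.

For $a\in\fn$, define the vector field $L_au(y)=\frac d{ds}u(\log(e^ye^{sa}))|_{s=0}$. Write $L_i=L_{e_i}$ for $1\le i\le d$, and $\nabla u=(L_1u,\dots,L_du)$. Let $\mathcal C$ be the space of smooth functions on $\fn$ whose derivatives of all orders grow at most polynomially. Let $\mathcal P\subset\mathcal C$ consist of the functions $y\mapsto\langle\ell,e^y\rangle$. The linear functionals of $X_k$ are exactly the variables $u(F_k)$ with $u\in\mathcal P$.

\begin{lem}[Regularity]\label{lem:reg}
\begin{enumerate}
\item[(i)] $F$ has a density $p$ in the Schwartz space.
\item[(ii)] $F_k$ has the law of a variable $F^{(k)}$ that converges to $F$ in every $L^r$, $r<\infty$. Its differential entropy $H(F_k)$ is finite for large $k$ and converges to $H(F)$. In version (C), $F^{(k)}=F$.
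\item[(iii)] For $u\in\mathcal C$ and every $r<\infty$,
\begin{equation}\label{eq:step}
u(F_k)-u(F_{k-1})=k^{-1/2}Z_k\cdot\nabla u(F_{k-1})+O(1/k)\quad\text{in }L^r.
\end{equation}
\end{enumerate}
\end{lem}
\begin{proof}
See Appendix~\ref{app:reg}.
\end{proof}

Since $Z_k$ is independent of $F_{k-1}$, it follows that, as $k\to\infty$,
\begin{equation}\label{eq:corr}
\sqrt k\,\E[Z_k^i\,u(F_k)]\to\E L_iu(F),\qquad
\sqrt k\,\E[\sign(Z_k^1)\,u(F_k)]\to\sqrt{2/\pi}\;\E L_1u(F).
\end{equation}

\subsection{Information about the last step}

\begin{prop}[Mutual information]\label{prop:info}
Let $I_k=I(X_k;\mathbf g_k)$. In version (C), $I_k=\frac Q2\log\frac k{k-1}$ for every $k\ge2$. In version (L), $kI_k\to Q/2$.
\end{prop}

\begin{proof}
Fix a value $\mathbf g$ of $\mathbf g_k$. By the Baker--Campbell--Hausdorff formula, level $m$ of $\log(e^{-e_0}e^y\mathbf g)$ equals level $m$ of $y$ plus a polynomial in the lower levels of $y$. This map is therefore a volume-preserving bijection of $\fn$. By \eqref{eq:walk} and independence, $H(A_k\mid\mathbf g_k)=H(A_{k-1})$. Whenever the entropies are finite, we obtain
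\begin{equation}\label{eq:tele}
I_k=H(A_k)-H(A_{k-1})=\frac Q2\log\frac k{k-1}+H(F_k)-H(F_{k-1}).
\end{equation}
In version (C), the last two terms cancel.

In version (L), the product $\mathbf g_1\cdots\mathbf g_{k+1}$ is obtained from $\mathbf g_2\cdots\mathbf g_{k+1}$ by multiplication with the independent $\mathbf g_1$. Data processing gives $I_{k+1}\le I_k$. For $a>1$, Lemma~\ref{lem:reg}(ii) and \eqref{eq:tele} show that the sums of $I_j$ over $k/a<j\le k$ and over $k<j\le ak$ both tend to $\frac Q2\log a$. By monotonicity,
\[
(1-1/a)\limsup_k kI_k\le\tfrac Q2\log a\le(a-1)\liminf_k kI_k .
\]
Let $a\downarrow1$.
\end{proof}

The next result shows that smooth functions of the signature can extract all of this information, and measures the part available to linear functionals.

\begin{prop}[Fisher information]\label{prop:fisher}
Let $b_i=-L_ip/p$ on $\{p>0\}$. For $1\le i\le d$ and $u\in\mathcal C$,
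\begin{equation}\label{eq:fisher}
2\,\E L_iu(F)-\E u(F)^2=q-\E\big[(u-b_i)(F)^2\big].
\end{equation}
The supremum of the left-hand side is $q$ over $C_c^\infty(\fn)$ and over $\mathcal C$. For $i=1$, its maximum over $\mathcal P$ is $M^2$. Moreover, there is $u_\star\in\mathcal P$ with $\nabla u_\star\equiv(1,0,\dots,0)$ and $\E u_\star(F)^2=M^{-2}$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:fisher}.
\end{proof}

For proportional costs, the relevant quantity is the direction $\zeta_k=\sign(Z_k^1)$ of the last move. Let $\rho_k=\|\E[\zeta_k\mid X_k]\|_2$. Let $\rho_k^{\lin}$ be the norm of the orthogonal projection of $\zeta_k$ on the linear functionals of $X_k$. Neither depends on $n$.

\begin{prop}[Direction of the last move]\label{prop:sign}
We have
\[
\limsup_{k\to\infty}k\rho_k^2\le\frac{2q}\pi,\qquad\lim_{k\to\infty}k(\rho_k^{\lin})^2=\frac{2M^2}\pi .
\]
In version (C), $\rho_k^2\le q/(k-1)$ for every $k\ge2$.
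\end{prop}
\begin{proof}
See Appendix~\ref{app:sign}.
\end{proof}

\section{Signature hedging under transaction costs}\label{sec:hedge}

The traded asset is $S_t=S_0+W_t^1$ and the interest rate is zero. The factors $W^2,\dots,W^d$ are observed but not traded. The liability is $Y=g(S_1)$ and the initial capital is $\E Y$.

\begin{assumption}\label{ass}
The function $g$ is convex and not affine, and its right derivative $g'$ grows at most linearly.
\end{assumption}

Assumption~\ref{ass} is in force throughout this section. For $t<1$, let $\Delta(t,s)=\E g'(s+W^1_{1-t})$ and $\Gamma=\partial_s\Delta$. Thus $\Gamma(t,\cdot)$ is the convolution of the nonzero measure $g''$ with a Gaussian density, and is positive. The process $\Delta_t=\Delta(t,S_t)$ is a martingale, $Y=\E Y+\int_0^1\Delta_t\,dS_t$, and $\E\Gamma(t,S_t)=\Gamma_0:=\Gamma(0,S_0)$. Put $\sigma^2=\operatorname{Var}g'(S_1)$. For the at-the-money (ATM) call, $\Gamma_0=1/\sqrt{2\pi}$.

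A hedge is a sequence of square-integrable, $\mathcal F_{t_k}$-measurable positions $\xi_k$, $0\le k<n$. Its hedging error and turnover are
\[
\mathcal E(\xi)=Y-\E Y-\sum_{k=0}^{n-1}\xi_k(S_{t_{k+1}}-S_{t_k}),\qquad
\mathcal T(\xi)=\sum_{k=1}^{n-1}|\xi_k-\xi_{k-1}| .
\]
For a cost rate $\eps>0$, we use the convex criterion
\[
\mathcal J(\xi)=\E\,\mathcal E(\xi)^2+\eps\,\E\,\mathcal T(\xi).
\]
The costs enter through their mean, as is usual in tracking problems. Section~\ref{sec:cvar} treats a risk measure of the net result. The It\^o isometry and the martingale property give
\begin{equation}\label{eq:iso}
\E\,\mathcal E(\xi)^2=R_n+h\sum_{k=0}^{n-1}\E(\xi_k-\Delta_{t_k})^2,\qquad
R_n=\int_0^1\big(\E\Delta_t^2-\E\Delta_{t_{\lfloor nt\rfloor}}^2\big)dt\le\sigma^2h .
\end{equation}
Table~\ref{tab:notation} defines the two optimal values that we study.

\begin{table}[h]
\centering
\caption{Optimal values and the Leland number.}\label{tab:notation}
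\begin{tabular}{ll}
\toprule
Notation & Meaning\\
\midrule
$\V_n(\eps)$ & Infimum of $\mathcal J$ over \emph{signature hedges} $\xi_k=\phi(X_k)$, $\phi$ measurable.\\
$\V_n^{\lin}(\eps)$ & Infimum of $\mathcal J$ over \emph{linear corrections} $\xi_k=\Delta_{t_k}+\langle\ell_k,X_k\rangle$.\\
$\kappa_n=\eps\sqrt{2n/\pi}$ & Leland number.\\
\bottomrule
\end{tabular}
\end{table}

Since $X_k$ contains $t_k$ and $W^1_{t_k}$, the function $\phi$ may in effect depend on $k$, and $\V_n\le\V_n^{\lin}$. Without costs, both values equal $R_n$ and tend to zero.

\begin{rem}[Kernel hedges]\label{rem:kernel}
Every deep kernel, random feature or feedforward hedge with input $X_k$ is a signature hedge. A lower bound on $\V_n$ therefore bounds its out-of-sample loss, conditionally on any independent training set. Conversely, take the Gaussian base kernel and an injective measurable embedding. The Gaussian RKHS is dense in $L^2$ of every finite Borel measure \citep{sfl}, and $\mathcal J$ is continuous in the $L^2$ norms of the positions. The infimum of $\mathcal J$ over the RKHS of the deep kernel, with no norm penalty, is then exactly $\V_n$.
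\end{rem}

As a benchmark, consider the classical rule of resetting the position to the delta every $j$ dates. As in \eqref{eq:iso}, its mean squared error is at most $\sigma^2jh$. It trades at most $1/(jh)$ times, so its expected turnover is at most $\sigma/\sqrt{jh}$ by Cauchy--Schwarz. For $\eps\le1$ and $j=\lceil n\eps^{2/3}\rceil$, this gives
\begin{equation}\label{eq:leland}
\mathcal J\le(\sigma^2+\sigma)\,\eps^{2/3}+\sigma^2/n .
\end{equation}

\subsection{The lower bound}

For $v>0$, $\gamma\ge0$ and $\kappa\in(0,\infty]$, let
\[
m(v,\gamma,\kappa)=\min_{0\le x\le\gamma}\big\{vx^2+\kappa(\gamma-x)\big\}.
\]
The minimizer is $x=\min\{\gamma,\kappa/(2v)\}$. The function $m$ is continuous and nondecreasing in each argument, and $m\ge\min\{v\gamma^2,\kappa\gamma/2\}$. For $a>0$, define
\begin{equation}\label{eq:psi}
\Psi_a(\kappa)=\int_0^1m(t/a,\Gamma_0,\kappa)\,dt=
\begin{cases}
\displaystyle\Gamma_0\kappa-\frac{a\kappa^2}4\Big(\log\frac{2\Gamma_0}{a\kappa}+\frac32\Big),&\kappa\le2\Gamma_0/a,\\[3mm]
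\displaystyle\frac{\Gamma_0^2}{2a},&\kappa\ge2\Gamma_0/a .
\end{cases}
\end{equation}

\begin{thm}[Lower bound]\label{thm:lower}
Suppose that Assumption~\ref{ass} holds.
\begin{enumerate}
\item[(i)] Fix $d$ and $M$. If $n\to\infty$ and $\eps_n\sqrt{2n/\pi}\to\kappa\in(0,\infty]$, then
\[
\liminf_n\V_n(\eps_n)\ge\Psi_q(\kappa),\qquad\liminf_n\V_n^{\lin}(\eps_n)\ge\Psi_{M^2}(\kappa).
\]
In particular, $\liminf_n\V_n(\eps)\ge\Gamma_0^2/(2q)$ for every fixed $\eps>0$.
\item[(ii)] For the ATM call in version (C), for all $d$, $M$, $\eps>0$ and $n\ge3$,
\[
\V_n(\eps)\ge\tfrac1{90}\min\{\kappa_n,1/q\}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
The increments of $W^1$ are exchangeable, so
\[
c_n:=\E[\zeta_k\Delta_{t_k}]=\E[\zeta_k\,g'(S_1)]=\E[\sign(W_h^1)\,\Delta(h,S_h)]
\]
does not depend on $k$. It is nonnegative because $\Delta(h,\cdot)$ is increasing. Taylor's formula gives $\gamma_n:=c_n/\sqrt{2h/\pi}\to\Gamma_0$.

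Let $\xi$ be a signature hedge and put $a_k=\|\xi_k-\Delta_{t_k}\|_2$. The sign $\zeta_k$ is centered and independent of $\xi_{k-1}$, while $\xi_k-\Delta_{t_k}$ is a function of $X_k$. This yields the turnover inequality
\begin{equation}\label{eq:turnover}
\E|\xi_k-\xi_{k-1}|\ge\E[\zeta_k\xi_k]
=c_n+\E\big[\E[\zeta_k\mid X_k]\,(\xi_k-\Delta_{t_k})\big]\ge c_n-\rho_ka_k .
\end{equation}
Put $x_k=\rho_ka_k/\sqrt{2h/\pi}$ and $v_k=2h/(\pi\rho_k^2)$. If $\rho_k=0$, replace it by an arbitrarily small positive number. Then $a_k^2=v_kx_k^2$ and $\eps\sqrt{2h/\pi}=\kappa_nh$. By \eqref{eq:iso} and \eqref{eq:turnover},
\begin{equation}\label{eq:sum}
\mathcal J(\xi)\ge h\sum_{k=1}^{n-1}\big\{v_kx_k^2+\kappa_n(\gamma_n-x_k)_+\big\}\ge h\sum_{k=1}^{n-1}m(v_k,\gamma_n,\kappa_n).
\end{equation}
The last expression does not involve $\xi$, so it bounds $\V_n$.

For $t\in(0,1)$, Proposition~\ref{prop:sign} gives $\liminf_nv_{\lceil nt\rceil}\ge t/q$. Fatou's lemma then proves the first bound in (i). For a linear correction, \eqref{eq:turnover} holds with $\rho_k^{\lin}$ in place of $\rho_k$, which proves the second.

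For the ATM call,
\[
c_n=\tfrac12\E[\sign(W^1_h)\sign(W^1_1)]=\pi^{-1}\arcsin\sqrt h\ge\sqrt h/\pi ,
\]
so $\gamma_n\ge\Gamma_0=1/\sqrt{2\pi}$. In version (C), $v_k\ge2t_{k-1}/(\pi q)$. Hence
\[
m(v_k,\gamma_n,\kappa_n)\ge\min\Big\{\frac{t_{k-1}}{\pi^2q},\frac{\kappa_n}{2\sqrt{2\pi}}\Big\}\ge\frac{t_{k-1}}{\pi^2}\min\{1/q,\kappa_n\}.
\]
Finally, $h\sum_{k=1}^{n-1}t_{k-1}=(n-1)(n-2)/(2n^2)\ge1/9$ for $n\ge3$, and $9\pi^2<90$.
\end{proof}

\begin{rem}
Suppose that $\eps_n\to0$ and $\kappa_n\to\kappa>0$. The benchmark \eqref{eq:leland} tends to zero, while $\V_n$ stays bounded away from zero. Signature hedges of any fixed order are thus suboptimal by an unbounded factor. In the setting of (ii), reaching a loss $C\eps^{2/3}$ when $\kappa_n>90C\eps^{2/3}$ requires $(d+1)^M\ge\eps^{-2/3}/(270C)$, by \eqref{eq:q}.
\end{rem}

\subsection{Hedges that match the bound}

We now fix $\kappa\in(0,\infty)$ and take $\eps_n=\kappa\sqrt{\pi/(2n)}$. We correct the delta by a rescaled function of the signature.

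\begin{lem}[Loss of a corrected delta]\label{lem:upper}
Let $u\in\mathcal C$, and let $x:[0,1]\to\R$ be piecewise Lipschitz and vanish near $0$. The signature hedge $\xi_k=\Delta_{t_k}-x(t_k)\sqrt{t_k}\,u(F_k)$ satisfies
\[
\limsup_n\mathcal J(\xi)\le\int_0^1\Big(t\,x(t)^2\,\E u(F)^2+\kappa\,\E\big|\Gamma(t,S_0+\sqrt tF^1)\,e_1-x(t)\nabla u(F)\big|\Big)dt ,
\]
where $e_1=(1,0,\dots,0)\in\R^d$. If $u\in\mathcal P$, this hedge is a linear correction.
\end{lem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

Taking $u=0$ and using \eqref{eq:turnover} with $a_k=0$ shows that the delta hedge has limiting loss $\Gamma_0\kappa$. The next theorem identifies, to leading order, how much the signature can save on this.

\begin{thm}[Sharp constant]\label{thm:sharp}
Suppose that Assumption~\ref{ass} holds and fix $d$ and $M$. As $\kappa\downarrow0$, both $\liminf_n\V_n(\eps_n)$ and $\limsup_n\V_n(\eps_n)$ are equal to
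\[
\Gamma_0\kappa-\Big(\frac q4+o(1)\Big)\kappa^2\log\frac1\kappa .
\]
The same holds for $\V_n^{\lin}$ with $M^2$ in place of $q$.
\end{thm}

\begin{proof}
The lower bounds follow from Theorem~\ref{thm:lower} and \eqref{eq:psi}.

For the upper bounds, note that $g''$ charges a bounded interval. Hence $\Gamma(t,s)\ge c\,e^{-2(s-S_0)^2}$ for $t\le1/2$ and some $c>0$. With $t_*=1/10$, it follows that $\sup_{t\le t_*}\E\Gamma(t,S_t)^{-2}<\infty$.

Fix $u\in\mathcal C$ and $\kappa<t_*$. Apply Lemma~\ref{lem:upper} with $x(t)=\frac\kappa{2t}\mathbf 1_{[\kappa,t_*]}(t)$. For $\gamma>0$ and $w\in\R^d$,
\[
|\gamma e_1-w|\le\frac{|\gamma e_1-w|^2+\gamma^2}{2\gamma}=\gamma-w_1+\frac{|w|^2}{2\gamma}.
\]
By this inequality and Cauchy--Schwarz, the integrand in Lemma~\ref{lem:upper} is at most
\[
\Gamma_0\kappa-\frac{\kappa^2}{4t}\big(2\,\E L_1u(F)-\E u(F)^2\big)+C_u\frac{\kappa^3}{t^2}
\]
on $[\kappa,t_*]$, where $C_u$ does not depend on $t$ or $\kappa$. Elsewhere it equals $\Gamma_0\kappa$. Integration gives
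\[
\limsup_n\mathcal J(\xi)\le\Gamma_0\kappa-\frac{2\,\E L_1u(F)-\E u(F)^2}4\,\kappa^2\log\frac{t_*}\kappa+C_u\kappa^2 .
\]
Subtract $\Gamma_0\kappa$, divide by $\kappa^2\log(1/\kappa)$ and let $\kappa\downarrow0$. Then take the supremum over $u\in\mathcal C$, or over $u\in\mathcal P$, using Proposition~\ref{prop:fisher}.
\end{proof}

By \eqref{eq:fisher}, the corrections that approach the constant $q$ in this construction are the smooth approximations of the score $b_1=-L_1p/p$. They do not depend on the payoff. By Remark~\ref{rem:kernel}, unpenalized deep kernel hedges with an injective embedding approach the same optimal value.

\begin{prop}[Equality at every Leland number]\label{prop:quadratic}
Let $g(s)=s^2/2$ and $\kappa\in(0,\infty)$. Then $\V_n^{\lin}(\eps_n)\to\Psi_{M^2}(\kappa)$. If $d=1$ and $M\le2$, then also $\V_n(\eps_n)\to\Psi_q(\kappa)$.
\end{prop}

\begin{proof}
Here $\Gamma\equiv1$. Apply Lemma~\ref{lem:upper} with $u=u_\star$ and $x(t)=\min\{1,\kappa M^2/(2t)\}\mathbf 1_{\{t\ge\tau\}}$. The integrand is $m(t/M^2,1,\kappa)$ for $t\ge\tau$ and $\kappa$ for $t<\tau$. Letting $\tau\downarrow0$ gives $\limsup_n\V_n^{\lin}\le\Psi_{M^2}(\kappa)$, and Theorem~\ref{thm:lower} gives the converse. For $d=1$ and $M\le2$, formula \eqref{eq:q} gives $q=M^2$, and $\V_n\le\V_n^{\lin}$ concludes.
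\end{proof}

\subsection{CVaR hedging}\label{sec:cvar}

The second criterion of \citet{dhm} is the upper-tail CVaR. Applied to the hedging error including costs, it is still convex in the positions.

\begin{cor}\label{cor:cvar}
Consider the ATM call and a tail probability $\alpha\in(0,1/2]$. Every signature hedge satisfies
\[
\operatorname{CVaR}_{1-\alpha}\big(\mathcal E(\xi)+\eps\mathcal T(\xi)\big)\ge\tfrac15\V_n(\eps).
\]
\end{cor}
\begin{proof}
See Appendix~\ref{app:cvar}.
\end{proof}

For the benchmark hedge, this CVaR is at most $(\E|\mathcal E|+\eps\,\E\mathcal T)/\alpha$. By \eqref{eq:leland}, it tends to zero as $\eps\to0$ and $n\to\infty$. The gap between signature hedges and general hedges therefore persists under CVaR.

\section{Examples}\label{sec:ex}

Table~\ref{tab:q} evaluates \eqref{eq:q}.

\begin{table}[h]
\centering
\caption{The constant in Theorem~\ref{thm:sharp}.}\label{tab:q}
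\begin{tabular}{lrrrrrr}
\toprule
Order $M$&1&2&3&4&5&6\\
\midrule
Linear corrections, any $d$ ($M^2$)&1&4&9&16&25&36\\
Signature hedges, $d=1$ ($q$)&1&4&13&31&76&157\\
Signature hedges, $d=2$ ($q$)&1&5&21&69&229&693\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Order three.} Two factors and $M=3$ give a signature of the size used by \citet{dhm}, and here $q=21$. For the ATM call, $\Gamma_0$ equals the premium. At any fixed positive cost rate, the square root of the optimal loss is then asymptotically at least $1/\sqrt{42}\approx15\%$ of the premium.

\paragraph{The value of nonlinearity.} For $d=1$ and $M\le2$, nonlinear functions do not improve the second-order coefficient. For $M=3$ they raise it from $9/4$ to $13/4$. For large $M$, each further level roughly doubles it.

\paragraph{An irrelevant factor helps.} The factor $W^2$ is independent of the price and of the payoff. Adding it nevertheless raises $q$ from $13$ to $21$ at order three, because its iterated integrals against $W^1$ record more about recent price moves. Linear corrections gain nothing from it at this order of the expansion.

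\section{Conclusion}

In the Bachelier model, the homogeneous dimension limits how well any function of a truncated signature can hedge a convex payoff under proportional costs. It also gives the exact leading term of the savings over the delta hedge for small Leland numbers. No choice of kernel, embedding or sample size removes the limitation, because it comes from the features. A different feature does remove it: the rule behind \eqref{eq:leland} needs only the time and one suitably lagged price, and this input preserves convexity.

We have not determined the optimal value for large $\kappa$ when $q>M^2$. For the quadratic payoff and $2/M^2\le\kappa<\infty$, our results place its limit points between $1/(2q)$ and $1/(2M^2)$. The upper bounds concern population optima and say nothing about the number of paths needed to learn the score. Stochastic volatility models, which lack exact scaling, are not covered.

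\section{Appendix}

\subsection{Proofs}

\subsubsection{Proof of Lemma \ref{lem:reg}}\label{app:reg}

\emph{(i)} The process $\Lambda_t=\log(e^{-te_0}\mathbb W_t)$ solves
\begin{equation}\label{eq:sde}
d\Lambda_t=L_0(\Lambda_t)\,dt+\sum_{i=1}^dL_i(\Lambda_t)\circ dW_t^i,\qquad L_0(y):=-[e_0,y].
\end{equation}
We have $[L_a,L_b]=L_{[a,b]}$. Since the flow of $L_0$ consists of automorphisms, $[L_0,L_a]=\pm L_{[e_0,a]}$. The ideal generated by $e_1,\dots,e_d$ is $\fn$, and the fields $L_a$, $a\in\fn$, span the tangent space at every point. The parabolic H\"ormander condition therefore holds.

The vector fields are polynomial. The flow $y\mapsto\log(e^{-te_0}e^y\mathbb W_t)$ and its inverse are polynomial in $(y,t,\mathbb W_t)$. Hence the solution, its derivatives in $y$ and its inverse Jacobian have moments of all orders, uniformly on bounded time intervals. Under these conditions, the inverse Malliavin matrix of $F=\Lambda_1$ has moments of all orders \citep[Assumption 4.2, Theorems 4.5 and 4.8]{hairer}. Moreover, $F$ lies in the sum of the Wiener chaoses of order at most $M$, so it is Malliavin smooth. A Malliavin smooth vector with such inverse moments has a Schwartz density \citep[Proposition 2.1.5]{nualart}. In particular, $H(F)$ is finite.

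\emph{(ii)} Let $F^{(k)}$ be the variable $F_k$ for $n=k$. In version (C) it equals $F$. In version (L), it converges to $F$ in probability by the Wong--Zakai theorem \citep{fv}. Its components are polynomials of degree at most $M$ in the Gaussian increments. On a finite sum of chaoses, convergence in probability implies convergence in every $L^r$ \citep[Chapter 6]{janson}, and hence convergence of the Malliavin derivatives in every $L^r$. The expected Malliavin determinant of $F^{(k)}$ thus converges to that of $F$, which is positive.

We use the following result of \citet[Theorem 4.1 and (2.1)]{bkz}. Consider polynomial maps of bounded degree from a standard Gaussian space of any dimension into a fixed Euclidean space. Suppose that their variances are bounded above and their expected Malliavin determinants are bounded away from zero. Then their laws have densities $\varrho$ satisfying $\|\varrho(\cdot+y)-\varrho\|_1\le C|y|^\beta$, with common constants $C,\beta>0$. These densities are bounded in $L^r$ for some $r>1$.

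For large $k$, this applies to the densities $p_k$ of $F^{(k)}$. By tightness and the Kolmogorov--Riesz theorem, they are precompact in $L^1$, so $p_k\to p$ in $L^1$. By interpolation, $p_k\to p$ in $L^{r'}$ for $1<r'<r$. For $N>\dim\fn$,
\[
\Big(\int|\sqrt{p_k}-\sqrt p|\Big)^2\le\int|p_k-p|\,(1+|y|)^N\,dy\int(1+|y|)^{-N}dy\longrightarrow0,
\]
because all moments are bounded. Since $|s\log s|\le C(\sqrt s+s^{r'})$, the generalized dominated convergence theorem gives $H(F_k)\to H(F)$.

\emph{(iii)} By \eqref{eq:walk},
\[
F_k=\log\Big(e^{-e_0/k}\,\exp\big(\delta_{\sqrt{1-1/k}}F_{k-1}\big)\,\exp\big(\delta_{1/\sqrt k}\log\mathbf g_k\big)\Big).
\]
In every $L^r$, we have $\delta_{\sqrt{1-1/k}}F_{k-1}=F_{k-1}+O(1/k)$ and $\delta_{1/\sqrt k}\log\mathbf g_k=k^{-1/2}\sum_iZ_k^ie_i+O(1/k)$. The right-hand side is polynomial in the three exponents, whose moments are bounded uniformly in $k$. Taylor's formula gives \eqref{eq:step}. \qed

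\subsubsection{Proof of Proposition \ref{prop:fisher}}\label{app:fisher}

\textbf{Step 1: general functions.} The fields $L_0,\dots,L_d$ are divergence-free, since their Jacobians are strictly triangular with respect to the levels. Let $\mathsf D$ be the linear vector field $\mathsf Du(y)=\frac d{dr}u(\delta_ry)|_{r=1}$, whose divergence is $Q$. By scaling, $\Lambda_t$ has density $t^{-Q/2}p(\delta_{1/\sqrt t}\,y)$. The Fokker--Planck equation of \eqref{eq:sde} at $t=1$ therefore reads
\[
\sum_{i=1}^dL_i^2p-2L_0p+\operatorname{div}(p\,\mathsf D)=0 .
\]
Multiply by $\log(1+p/\eta)$, with $\eta>0$, and integrate. Integration by parts is justified because $p$ is Schwartz and the fields are polynomial. The term in $L_0$ vanishes. With $\psi_\eta(s)=s-\eta\log(1+s/\eta)$, we obtain
\[
\sum_{i=1}^d\int\frac{(L_ip)^2}{p+\eta}=-\int\frac{p\,\mathsf Dp}{p+\eta}=-\int\mathsf D\big(\psi_\eta(p)\big)=Q\int\psi_\eta(p).
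\]
As $\eta\downarrow0$, $\psi_\eta(p)$ tends to $p$ and is dominated by it. The gradient of $p$ vanishes on $\{p=0\}$, so monotone convergence gives $\sum_i\E b_i(F)^2=Q$. Permuting $e_1,\dots,e_d$ preserves Lebesgue measure and the law of $F$, and permutes the $L_i$. Hence $\E b_i(F)^2=q$ for each $i$.

Integration by parts gives $\E L_iu(F)=\E[(ub_i)(F)]$, which proves \eqref{eq:fisher}. The supremum is $q$ because $C_c^\infty(\fn)$ is dense in $L^2(p\,dy)$.

\textbf{Step 2: linear functionals.} As $u$ ranges over $\mathcal P$, the variable $u(F)$ ranges over the span of the Stratonovich iterated integrals of length at most $M$. Passing to It\^o integrals only adds shorter words, so this is also the span of the It\^o iterated integrals of length at most $M$.

An It\^o iterated integral with $j$ Brownian letters lies in the $j$-th chaos. Those whose only Brownian letter is a single $1$ are the multiples of $\int_0^1s^a(1-s)^b\,dW_s^1$ with $a+b\le M-1$. The projection of $u(F)$ on the Wiener integrals against $W^1$ is therefore $\int_0^1f\,dW^1$ for a polynomial $f$ of degree at most $M-1$. Every such Wiener integral is itself of the form $u(F)$.

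Apply \eqref{eq:corr} in version (C) with $n=k$. This gives
\[
\E L_1u(F)=\lim_kk\int_{1-1/k}^1f(s)\,ds=f(1),\qquad\text{while}\qquad\E u(F)^2\ge\int_0^1f^2 .
\]
Expansion in Legendre polynomials gives $\max_ff(1)^2/\int_0^1f^2=\sum_{j<M}(2j+1)=M^2$. Hence
\begin{equation}\label{eq:linratio}
\max_{u\in\mathcal P\setminus\{0\}}\frac{(\E L_1u(F))^2}{\E u(F)^2}=M^2 .
\end{equation}
Optimizing over scalar multiples of $u$ gives the stated maximum.

Let $f$ be the maximizer with $f(1)=1$, and let $u_\star(F)=\int_0^1f\,dW^1$. Then $\E u_\star(F)^2=M^{-2}$. We can write $u_\star(y)=\langle\ell,e^{e_0}e^y\rangle$, where $\ell$ is a combination of the words $0^a10^b$. Thus $L_iu_\star(y)=\langle\ell,e^{e_0}e^ye_i\rangle$. This vanishes for $i\ge2$. For $i=1$ it involves only the coefficients of the words $0^a$ in $e^{e_0}e^y$, which do not depend on $y\in\fn$. So $L_1u_\star$ is constant, equal to its mean $f(1)=1$. \qed

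\subsubsection{Proof of Proposition \ref{prop:sign}}\label{app:sign}

Let $\nu$ be the standard Gaussian law on $\R^d$. Apply the Donsker--Varadhan inequality to the conditional law of $Z_k$ given $X_k$, and recall that $Z_k$ is a function of $\mathbf g_k$. For the integrable functions $f$ used below, this gives
\begin{equation}\label{eq:dv}
\E f(X_k,Z_k)-\E\log\int e^{f(X_k,z)}\,\nu(dz)\le I_k .
\end{equation}
By symmetry, the norms of $\E[Z_k^i\mid X_k]$ and of $\E[\sign Z_k^i\mid X_k]$ do not depend on $i$.

\textbf{Step 1: two direct bounds.} Take $f=\sum_i\E[\sign Z_k^i\mid X_k]\sign z^i$ and use $\log\cosh s\le s^2/2$. This gives $\rho_k^2\le2I_k/d$. In version (C), Proposition~\ref{prop:info} then yields $\rho_k^2\le q/(k-1)$. Taking $f=\sum_i\E[Z_k^i\mid X_k]\,z^i$ instead gives, in both versions,
\begin{equation}\label{eq:mean}
\|\E[Z_k^1\mid X_k]\|_2^2\le2I_k/d=(q+o(1))/k .
\end{equation}

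\textbf{Step 2: the factor $2/\pi$.} Let $\chi(z)=\sign z-\sqrt{2/\pi}\,z$ and $r_{k,i}=\E[\chi(Z_k^i)\mid X_k]$. By \eqref{eq:mean} and the triangle inequality, it suffices to show that $k\,\E r_{k,1}^2\to0$.

For a standard normal variable $Z$ and all real $a,c$, we claim that
\begin{equation}\label{eq:mgf}
\log\E e^{aZ+c\chi(Z)}\le a^2/2+3c^2+a^4 .
\end{equation}
The left-hand side equals $a^2/2+\log\E e^{c\chi(Z+a)}$. The function $\bar\chi(a)=\E\chi(Z+a)$ satisfies $\bar\chi(0)=\bar\chi'(0)=0$ and $|\bar\chi''|\le1$, so $|\bar\chi(a)|\le a^2/2$. The variable $\chi(Z+a)-\bar\chi(a)$ is the sum of $-\sqrt{2/\pi}\,Z$ and a centered variable with range of length two. By Cauchy--Schwarz and Hoeffding's lemma, its log-moment generating function at $c$ is at most $2c^2$. Since $|c|a^2/2\le c^2+a^4$, the claim follows.

Fix $\tau>0$. By Proposition~\ref{prop:fisher}, there are $u_1,\dots,u_d\in C_c^\infty(\fn)$ with
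\[
\sum_i\big(2\,\E L_iu_i(F)-\E u_i(F)^2\big)\ge Q-\tau .
\]
Apply \eqref{eq:dv} to
\[
f=\sum_i\Big(k^{-1/2}u_i(F_k)\,z^i+\tfrac16r_{k,i}\,\chi(z^i)\Big).
\]
Using \eqref{eq:mgf} in each coordinate and then \eqref{eq:corr}, we find
\[
\frac{Q-\tau+o(1)}{2k}+\frac1{12}\sum_i\E r_{k,i}^2\le I_k=\frac{Q+o(1)}{2k}.
\]
Hence $\limsup_kk\,\E r_{k,1}^2\le6\tau$, and $\tau$ is arbitrary.

\textbf{Step 3: linear functionals.} We have $\rho_k^{\lin}=\sup_{u\in\mathcal P}\E[\zeta_ku(F_k)]/\|u(F_k)\|_2$. The space $\mathcal P$ is finite-dimensional. The quadratic forms $\E u(F_k)^2$ converge to $\E u(F)^2$, which is positive definite on $\mathcal P$ because $F$ has a density. By \eqref{eq:corr} and \eqref{eq:linratio}, $\sqrt k\,\rho_k^{\lin}\to\sqrt{2/\pi}\,M$. \qed

\subsubsection{Proof of Lemma \ref{lem:upper}}\label{app:upper}

By \eqref{eq:iso} and Lemma~\ref{lem:reg}(ii), $\E\,\mathcal E(\xi)^2\to\int_0^1t\,x(t)^2dt\;\E u(F)^2$.

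For the turnover, fix $\tau\in(0,1)$. On $[0,1-\tau]\times\R$, every derivative of $\Delta$ grows at most linearly. Uniformly over $t_k\le1-\tau$, Taylor's formula gives
\[
\Delta_{t_k}-\Delta_{t_{k-1}}=\sqrt h\,\Gamma(t_{k-1},S_{t_{k-1}})\,Z_k^1+O(h)\quad\text{in }L^2 .
\]
On the support of $x$ we have $1/k=O(h)$, and $\sqrt{t_k/k}=\sqrt h$. By \eqref{eq:step}, the increment of $x(t_k)\sqrt{t_k}\,u(F_k)$ is therefore
\[
\sqrt h\,x(t_k)\,Z_k\cdot\nabla u(F_{k-1})+O(h),
\]
except at a bounded number of indices next to the breakpoints of $x$. Those indices cost $O(\eps_n)$ in total, which tends to zero.

The vector $Z_k$ is independent of $\mathcal F_{t_{k-1}}$, and $\E|Z_k\cdot w|=\sqrt{2/\pi}\,|w|$ for $w\in\R^d$. For the other indices with $t_k\le1-\tau$, we get
\[
\eps_n\E|\xi_k-\xi_{k-1}|=\kappa h\,\E\big|\Gamma(t_{k-1},S_{t_{k-1}})\,e_1-x(t_k)\nabla u(F_{k-1})\big|+O(\eps_nh).
\]
Where $x(t_k)=0$, the expectation on the right equals $\Gamma_0$. Elsewhere $k$ is at least a fixed multiple of $n$, and $S_{t_{k-1}}=S_0+\sqrt{t_{k-1}}F^1_{k-1}$. By Lemma~\ref{lem:reg}(ii), the sum over these indices converges to the integral over $[0,1-\tau]$ of the cost term in the statement.

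At most $\tau n+1$ indices remain. On them, the delta has expected turnover at most $\sigma\sqrt{\tau n+1}$, by Cauchy--Schwarz and the martingale property. The correction has expected turnover $O(\tau\sqrt n+1)$. After multiplication by $\eps_n$, the limiting contribution is $O(\sqrt\tau)$. Let $\tau\downarrow0$. \qed

\subsubsection{Proof of Corollary \ref{cor:cvar}}\label{app:cvar}

Let $N_t=\int_0^t(\Delta_s-\xi_{\lfloor ns\rfloor})\,dS_s$, so that $\mathcal E(\xi)=N_1$. Let $\tau$ be the first time at which $|N|=1$. Doob's inequality and optional stopping give
\[
\E\min\{\langle N\rangle_1,1\}\le\mathbb P(\tau\le1)+\E N_{\tau\wedge1}^2\le2\,\E|N_1| .
\]
Let $\bar\xi$ be $\xi$ clipped to $[0,1]$. It is a signature hedge, and $\mathcal T(\bar\xi)\le\mathcal T(\xi)$. Since $\Delta_s\in[0,1]$, we also have $\E\,\mathcal E(\bar\xi)^2\le\E\min\{\langle N\rangle_1,1\}\le2\,\E|N_1|$.

Denote by $\mathcal R$ the CVaR in the statement. By its dual representation, $\mathcal R\ge\E[w(N_1+\eps\mathcal T(\xi))]$ whenever $0\le w\le1/\alpha$ and $\E w=1$. The choice $w=1$ gives $\mathcal R\ge\eps\,\E\mathcal T(\bar\xi)$. The choice $w=1+\mathbf 1_{\{N_1>0\}}-\mathbb P(N_1>0)$ gives
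\[
\mathcal R\ge\E[wN_1]=\tfrac12\E|N_1|\ge\tfrac14\E\,\mathcal E(\bar\xi)^2 .
\]
Hence $5\mathcal R\ge\mathcal J(\bar\xi)\ge\V_n(\eps)$. \qed

\begin{thebibliography}{99}\small
\bibitem[Abi Jaber and G\'erard(2025)]{ag} E.~Abi Jaber and L.-A. G\'erard. Hedging with memory: shallow and deep learning with signatures. Preprint, 2025.
\bibitem[Abi Jaber et~al.(2025)]{ahm} E.~Abi Jaber, D.~Hainaut and E.~Motte. Signature approach for pricing and hedging path-dependent options with frictions. arXiv:2511.23295, 2025.
\bibitem[Ambrosio and Stefani(2020)]{as} L.~Ambrosio and G.~Stefani. Heat and entropy flows in Carnot groups. \emph{Rev. Mat. Iberoam.} 36, 2020.
\bibitem[arXiv:2612.48865(2027)]{vecmeas} \emph{The path signature as a vector measure}. Preprint, arXiv:2612.48865, 2027.
\bibitem[Baudoin and Bonnefont(2016)]{bb} F.~Baudoin and M.~Bonnefont. Reverse Poincar\'e inequalities, isoperimetry, and Riesz transforms in Carnot groups. \emph{Nonlinear Anal.} 131, 2016.
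\bibitem[Bogachev et~al.(2018)]{bkz} V.~I. Bogachev, E.~D. Kosov and G.~I. Zelenov. Fractional smoothness of distributions of polynomials and a fractional analog of the Hardy--Landau--Littlewood inequality. \emph{Trans. Amer. Math. Soc.} 370, 2018. arXiv:1602.05207.
\bibitem[Buehler et~al.(2019)]{buehler} H.~Buehler, L.~Gonon, J.~Teichmann and B.~Wood. Deep hedging. \emph{Quant. Finance} 19, 2019.
\bibitem[Cai et~al.(2017)]{crt} J.~Cai, M.~Rosenbaum and P.~Tankov. Asymptotic lower bounds for optimal tracking: a linear programming approach. \emph{Ann. Appl. Probab.} 27, 2017.
\bibitem[Dupret et~al.(2026)]{dhm} J.-L. Dupret, D.~Hainaut and E.~Motte. Deep kernel hedging. arXiv:2609.34474, 2026.
\bibitem[Friz and Victoir(2010)]{fv} P.~Friz and N.~Victoir. \emph{Multidimensional Stochastic Processes as Rough Paths}. Cambridge University Press, 2010.
\bibitem[Guo et~al.(2026)]{gwz} X.~Guo, B.~Wang and R.~Zhang. Tradable It\^o signatures: a model-free, interpretable framework for dynamic hedging. arXiv:2608.18120, 2026.
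\bibitem[Hairer(2011)]{hairer} M.~Hairer. On Malliavin's proof of H\"ormander's theorem. \emph{Bull. Sci. Math.} 135, 2011. arXiv:1103.1998.
\bibitem[Horvath et~al.(2026)]{horvath} B.~Horvath, W.~Su, W.~Su, B.~Wang and R.~Zhang. How fast do signatures learn? Statistical theory and applications for path regression. arXiv:2607.17865, 2026.
\bibitem[Janson(1997)]{janson} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem[Kaimanovich and Vershik(1983)]{kv} V.~A. Kaimanovich and A.~M. Vershik. Random walks on discrete groups: boundary and entropy. \emph{Ann. Probab.} 11, 1983.
\bibitem[Leland(1985)]{leland} H.~E. Leland. Option pricing and replication with transactions costs. \emph{J. Finance} 40, 1985.
\bibitem[Lyons et~al.(2020)]{lnp} T.~Lyons, S.~Nejad and I.~Perez Arribas. Non-parametric pricing and hedging of exotic derivatives. \emph{Appl. Math. Finance} 27, 2020.
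\bibitem[Nualart(2006)]{nualart} D.~Nualart. \emph{The Malliavin Calculus and Related Topics}, 2nd edition. Springer, 2006.
\bibitem[Reutenauer(1993)]{reut} C.~Reutenauer. \emph{Free Lie Algebras}. Oxford University Press, 1993.
\bibitem[Sriperumbudur et~al.(2011)]{sfl} B.~K. Sriperumbudur, K.~Fukumizu and G.~R.~G. Lanckriet. Universality, characteristic kernels and RKHS embedding of measures. \emph{J. Mach. Learn. Res.} 12, 2011.
\bibitem[Whalley and Wilmott(1997)]{ww} A.~E. Whalley and P.~Wilmott. An asymptotic analysis of an optimal hedging model for option pricing with transaction costs. \emph{Math. Finance} 7, 1997.
\end{thebibliography}

\end{document}
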